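# Hinge-Minimax Generalization Bounds by Mixing Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Raviv, Hazan and Osadchy (2018) proved that the mixed risk of an intersection of $K$ half-spaces generalizes uniformly at the rate $K/\sqrt m$ for $m$ samples. We give a short proof of this result, with smaller constants and fewer assumptions. The main step concerns the minimax risk of the negative class. With high probability, every distribution with the true mean and covariance can be given the empirical mean and covariance by mixing in a small amount of one Gaussian. This compares the true and empirical risks of all Borel sets at once, without computing either of them. For the positive class, a direct argument about maxima replaces the contraction lemma. The only non-elementary result that we use is McDiarmid's inequality.

**Keywords:** Minimax, Imbalanced Classification, Intersection of Half-Spaces, Generalization Bounds

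## 1. Introduction

In detection problems, examples of the target class are scarce while background examples are plentiful. The hinge-minimax classifiers of Osadchy et al. (2015) and Raviv et al. (2018) therefore treat the two classes differently. Positive examples are charged a hinge loss. The negative class is charged the largest error probability that is consistent with its mean and covariance, as in Lanckriet et al. (2003). The main theoretical result of Raviv et al. is a uniform generalization bound for this mixed risk. It consists of their Theorem 6 for the negative class and their Theorems 7 and 8 for the positive class.

Most of their proof concerns the negative class. They derive a formula for its risk from the theorem of Marshall and Olkin (1960) and Lagrange duality, and then perturb the formula in three lemmas. These use a singular value decomposition, the Poincaré separation theorem, an estimate for a difference of inverse matrices, vector Bernstein inequalities, and a lower bound on the spectrum of the sample covariance. Analyses of a single half-space also start from a formula, into which they substitute separate estimates for the mean and the covariance (Shawe-Taylor and Cristianini (2003); Cousins and Shawe-Taylor (2017); Comden et al. (2021)). Honorio and Jaakkola (2014) give PAC-Bayesian bounds for linear classifiers.

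We work from the definition of the risk instead. It is a supremum over distributions, so it suffices to turn each distribution that is feasible for the true moments into one that is feasible for the empirical moments. A mixture does this. The whole proof is this observation and one concentration estimate for one matrix. Hyperplanes and convexity play no part in it.

The ingredients have precedents. Completing a partial distribution to one with prescribed moments is the usual way to show that a Chebyshev inequality is sharp (Marshall and Olkin (1960); Vandenberghe et al. (2007)). The monotonicity in our Lemma 1 is implicit in the semidefinite program of Vandenberghe et al. and in the duality theory of moment problems (Bertsimas and Popescu (2005)). Shawe-Taylor and Cristianini estimate moments by McDiarmid's inequality, and Delage and Ye (2010) do so after whitening, to obtain confidence regions in the semidefinite order. Our contribution is to use the completion in place of the formula and its perturbation analysis. We know of no earlier proof of the bound along these lines.

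For the positive class, the textbook route combines the identity $2\max\{a,b\}=a+b+|a-b|$, the contraction lemma, and induction on $K$ (Mohri et al. (2018), Lemma 9.1). We treat all $K$ terms and the hinge in one step, replacing random signs one sample at a time as in Meir and Zhang (2003) and Maurer (2016). We claim no novelty for the resulting inequality. Maurer's theorem gives it with an extra factor $\sqrt2$, and Gonon et al. (2023, Appendix D) prove inequalities of this type for max-pooling without that factor. Longer arguments based on chaining improve $K$ to $\sqrt K$ at the cost of logarithmic factors (Foster and Rakhlin (2019); Attias and Kontorovich (2024)).

Section 2.1 defines the mixed risk and proves the mixing lemma. Section 2.2 proves the generalization bound. Section 3 applies it to unions of intersections, and Section 4 concludes.

## 2. The K-Hyperplane Classifier

**Definition 1** *For a matrix $W=[w_1,\dots,w_K]$ with columns in $\mathbb R^n$, the K-hyperplane classifier predicts $+1$ on*
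$$Q_W=\{z\in\mathbb R^n: w_j^\top z\ge0\ \text{ for all } j\}$$
*and $-1$ elsewhere.*

### 2.1. The Mixed Risk

Let $D_{neg}$ and $D_{pos}$ be the distributions of the two classes. The training set consists of $m_1$ i.i.d. points from $D_{neg}$ and $m_2$ i.i.d. points from $D_{pos}$. We write $x_i$ for the points of whichever class is under discussion.

**Definition 2** *Let $\ell(W,x)=\max\{0,\,1-w_1^\top x,\dots,1-w_K^\top x\}$. The expected and empirical hinge risks are*
$$L^H_D(W)=\mathbb E_{x\sim D_{pos}}\ell(W,x),\qquad L^H_S(W)=\frac1{m_2}\sum_{i=1}^{m_2}\ell(W,x_i).$$

The expected hinge risk of Raviv et al. is ours multiplied by $\Pr(y=1)$, so our upper bounds apply to it too.

**Definition 3** *Let $\Omega(\mu,\Sigma)$ be the set of all distributions on $\mathbb R^n$ with mean $\mu$ and covariance $\Sigma$. For a Borel set $Q$, put*
$$B_{\mu,\Sigma}(Q)=\sup_{Z\in\Omega(\mu,\Sigma)}Z(Q).$$
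*The background risk of $W$ is $L^B_{\mu,\Sigma}(W)=B_{\mu,\Sigma}(Q_W)$.*

**Definition 4** *Let $\mu,\Sigma$ be the mean and covariance of $D_{neg}$, with estimates $\hat\mu=\frac1{m_1}\sum_i x_i$ and $\hat\Sigma=\frac1{m_1}\sum_i(x_i-\hat\mu)(x_i-\hat\mu)^\top$. The expected and empirical mixed risks are*
$$L^{HB}_D=L^H_D+L^B_{\mu,\Sigma},\qquad L^{HB}_S=L^H_S+L^B_{\hat\mu,\hat\Sigma}.$$

#### 2.1.1. The Worst-Case Risk of the Negative Class

Write $\bar z=(1,z)\in\mathbb R^{n+1}$. A distribution belongs to $\Omega(\mu,\Sigma)$ exactly when its *moment matrix* $\mathbb E\,\bar z\bar z^\top$ equals
$$M_{\mu,\Sigma}=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix}.$$
Unlike the covariance, the moment matrix is linear in the distribution. We write $M'\succeq M$ if $M'-M$ is positive semidefinite.

A one-dimensional example shows the idea. Take any distribution with mean $0$ and variance $1$, scale its mass by $0.9$, and put the remaining $0.1$ at the origin. The result has mean $0$ and variance $0.9$, and every set has kept at least 90% of its mass. Hence $B_{0,\,0.9}(Q)\ge0.9\,B_{0,1}(Q)$ for every $Q$.

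**Lemma 1** *Let $0\le p<1$. If $M_{\mu',\Sigma'}\succeq p\,M_{\mu,\Sigma}$, then $B_{\mu',\Sigma'}(Q)\ge p\,B_{\mu,\Sigma}(Q)$ for every Borel set $Q$.*

**Proof** The matrix
$$\frac{M_{\mu',\Sigma'}-pM_{\mu,\Sigma}}{1-p}=\begin{pmatrix}1&b^\top\\ b&A\end{pmatrix}$$
is positive semidefinite, and therefore so is its Schur complement $A-bb^\top$. It is thus the moment matrix of the Gaussian $G$, possibly degenerate, with mean $b$ and covariance $A-bb^\top$. For every $Z\in\Omega(\mu,\Sigma)$, the mixture $pZ+(1-p)G$ has moment matrix $M_{\mu',\Sigma'}$ and gives $Q$ mass at least $pZ(Q)$. Take the supremum over $Z$. ■

This lemma is all that Section 2.2 needs about the background risk. It also yields the closed form in Theorem 1 of Raviv et al., including the Marshall–Olkin identity behind it. We record this only to relate our notation to theirs.

**Theorem 2** *Let $\Sigma$ be positive definite, and let $z^*$ minimize $(z-\mu)^\top\Sigma^{-1}(z-\mu)$ over $Q_W$. Let $U$ consist of a maximal linearly independent set among the columns $w$ of $W$ with $w^\top z^*=0$. Then*
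$$L^B_{\mu,\Sigma}(W)=\frac1{1+d^2},\qquad d^2=\mu^\top U(U^\top\Sigma U)^{-1}U^\top\mu, \tag{1}$$
*where $d=0$ if $U$ is empty.*

**Proof** Multiplying $z$ and $\mu$ by $\Sigma^{-1/2}$ and $W$ by $\Sigma^{1/2}$, we may assume $\Sigma=I$. Near $z^*$, the subspace $\{U^\top z=0\}$ lies in $Q_W$. So $z^*$ is the orthogonal projection of $\mu$ onto this subspace, and $v=z^*-\mu$ satisfies $\|v\|^2=d^2$. By convexity, $v^\top(z-\mu)\ge d^2$ on $Q_W$. For $Z\in\Omega(\mu,I)$, Markov's inequality gives
$$Z(Q_W)\le\frac{\mathbb E\,(1+v^\top(z-\mu))^2}{(1+d^2)^2}=\frac1{1+d^2}.$$
Conversely, by Cauchy–Schwarz, for all $a\in\mathbb R$ and $b\in\mathbb R^n$,
$$(a+b^\top z^*)^2\le(1+d^2)\big((a+b^\top\mu)^2+\|b\|^2\big).$$
This says that $M_{\mu,I}\succeq M_{z^*,0}/(1+d^2)$. Since $B_{z^*,0}(Q_W)=1$, Lemma 1 gives $L^B_{\mu,I}(W)\ge p$ whenever $0\le p<1/(1+d^2)$. ■

### 2.2. Generalization Bound for the Mixed Risk

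We first state the bounds of Raviv et al. Suppose that $\|x\|\le C$ almost surely under $D_{neg}$ and that $\alpha=\lambda_{\min}(\Sigma)>0$. Their Theorem 6 asserts that if $m_1$ is large enough, then with probability at least $1-3\delta$, uniformly over linearly independent hyperplanes,
$$L^B_{\mu,\Sigma}\le L^B_{\hat\mu,\hat\Sigma}+\Big(\frac{2C^2}{\alpha}+\frac{6C^4}{\alpha^2}\Big)\sqrt{\frac{32(\log(1/\delta)+1/4)}{m_1}}. \tag{2}$$
For $\|x\|\le1$, their Theorem 8 asserts that with probability at least $1-\delta$, uniformly over $\|w_j\|\le1$,
$$L^H_D(W)\le L^H_S(W)+\frac{2K}{\sqrt{m_2}}+8K\sqrt{\frac{2\log(2/\delta)}{m_2}}. \tag{3}$$

Throughout, $\delta\in(0,1]$. Both of our proofs use the following standard result.

**McDiarmid's inequality** (McDiarmid (1989)). *Let $\Phi$ be a measurable real function of $m$ independent random variables. If changing any one variable changes $\Phi$ by at most $c/m$, then with probability at least $1-\delta$,*
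$$\Phi\le\mathbb E\Phi+c\sqrt{\frac{\log(1/\delta)}{2m}}.$$

#### 2.2.1. Uniform Bound for the Background Risk

**Theorem 3** *Suppose that $\|x\|\le C$ almost surely under $D_{neg}$ and that $\alpha=\lambda_{\min}(\Sigma)>0$. Put*
$$r=\frac{5C^2}{\alpha},\qquad \varepsilon=r\,\frac{1+\sqrt{\log(1/\delta)}}{\sqrt{m_1}}.$$
*With probability at least $1-\delta$, every Borel set $Q$ satisfies*
$$(1-\varepsilon)\,B_{\mu,\Sigma}(Q)\le B_{\hat\mu,\hat\Sigma}(Q). \tag{4}$$
*In particular, $L^B_{\mu,\Sigma}(W)\le L^B_{\hat\mu,\hat\Sigma}(W)+\varepsilon$ for all $K$ and all $W$.*

**Proof** Let $T$ be the invertible matrix with $T\bar x=(1,\Sigma^{-1/2}(x-\mu))$, and put $v_i=T\bar x_i$. Then $\mathbb E\,v_iv_i^\top=TM_{\mu,\Sigma}T^\top=I$. Since $\alpha\le\operatorname{tr}\Sigma\le C^2$, we also have $\|v_i\|^2\le1+4C^2/\alpha\le r$. Consider the Frobenius norm
$$\Phi=\big\|TM_{\hat\mu,\hat\Sigma}T^\top-I\big\|_F=\Big\|\frac1{m_1}\sum_i\big(v_iv_i^\top-I\big)\Big\|_F .$$
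The summands are independent and centered, so $\mathbb E\Phi^2\le\mathbb E\|v_1\|^4/m_1\le r^2/m_1$. Changing one sample changes $\Phi$ by at most $\sqrt2\,r/m_1$, because
$$\|uu^\top-vv^\top\|_F^2=\|u\|^4+\|v\|^4-2(u^\top v)^2.$$
By McDiarmid's inequality, $\Phi\le\varepsilon$ with probability at least $1-\delta$. On this event $TM_{\hat\mu,\hat\Sigma}T^\top\succeq(1-\varepsilon)I$, that is,
$$M_{\hat\mu,\hat\Sigma}\succeq(1-\varepsilon)M_{\mu,\Sigma}. \tag{5}$$
If $\varepsilon<1$, Lemma 1 gives (4). Otherwise (4) is trivial. The last assertion follows from $B_{\mu,\Sigma}\le1$. ■

Theorem 3 implies (2). Indeed, $1+\sqrt t\le\sqrt{5(t+1/4)}$ by Cauchy–Schwarz, and $5\sqrt5\le2\sqrt{32}$, so
$$\varepsilon\le\frac{2C^2}{\alpha}\sqrt{\frac{32(\log(1/\delta)+1/4)}{m_1}}. \tag{6}$$
Thus the term $6C^4/\alpha^2$ can be deleted from (2), and the failure probability drops from $3\delta$ to $\delta$. No condition on the sample size or on the hyperplanes is needed.

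Raviv et al. write (2) in terms of the matrix $U$. Their proof evaluates formula (1) with the same $U$ for the true and the empirical moments, although the active columns may depend on the moments. Theorem 3 covers this reading as well. For $W=[U,-U]$ every column is active, so $L^B(W)$ is formula (1) with this fixed $U$, for every mean and every positive definite covariance. If $\varepsilon<1$, then $\hat\Sigma$ is positive definite by (5), and if $\varepsilon\ge1$ there is nothing to prove.

#### 2.2.2. Uniform Bound for the Hinge Risk

Let $\mathcal W=\{W:\|w_j\|\le1\text{ for all }j\}$. The letters $\sigma$ and $\tau$, with or without indices, denote independent uniform signs. The Rademacher complexity of the loss on the positive sample is
$$R=\frac1{m_2}\,\mathbb E_\sigma\max_{W\in\mathcal W}\sum_{i=1}^{m_2}\sigma_i\,\ell(W,x_i).$$

Raviv et al. replace the maximum that defines $\ell$ by a sum. This cannot be done term by term, because $\sigma_i$ may be negative. It is valid in expectation once each summand has its own sign.

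**Lemma 4** *For continuous functions $h,a_1,\dots,a_K$ on $\mathcal W$,*
$$\mathbb E\max_{\mathcal W}\big[h+\sigma\max\{0,a_1,\dots,a_K\}\big]\le\mathbb E\max_{\mathcal W}\Big[h+\sum_{j=1}^K\tau_ja_j\Big].$$

**Proof** Put $a_0=0$ and add the term $\tau_0a_0$ on the right. Let $W_{+1}$ and $W_{-1}$ attain the left maximum for $\sigma=+1$ and $\sigma=-1$. Choose $k\in\{0,\dots,K\}$ to maximize $a_k(W_{+1})$. On the right, evaluate at $W_{\tau_k}$. This choice is independent of $\tau_j$ for $j\ne k$, so those terms have mean zero. The right side is therefore at least
$$\tfrac12(h+a_k)(W_{+1})+\tfrac12(h-a_k)(W_{-1}).$$
This is at least the left side, since $a_k=\max_ja_j$ at $W_{+1}$ and $a_k\le\max_ja_j$ at $W_{-1}$. ■

**Theorem 5** *If $\|x_i\|\le1$ for all $i$, then $R\le K/\sqrt{m_2}$. If $\|x\|\le1$ almost surely under $D_{pos}$, then with probability at least $1-\delta$, every $W\in\mathcal W$ satisfies*
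$$L^H_D(W)\le L^H_S(W)+\frac{2K}{\sqrt{m_2}}+\sqrt{\frac{2\log(1/\delta)}{m_2}}.$$

**Proof** Apply Lemma 4 for $i=1,\dots,m_2$ in turn, with $a_j=1-w_j^\top x_i$. At step $i$, condition on the signs of the other samples and let $h$ collect their terms. This gives
$$m_2R\le\mathbb E\max_{\mathcal W}\sum_{i,j}\tau_{ij}(1-w_j^\top x_i)=\sum_{j=1}^K\mathbb E\Big\|\sum_i\tau_{ij}x_i\Big\|\le K\sqrt{m_2},$$
where the last step uses $\mathbb E\|\sum_i\tau_{ij}x_i\|^2=\sum_i\|x_i\|^2\le m_2$.

The rest is the usual symmetrization (see Bartlett and Mendelson (2002)). Let $\Phi=\max_{\mathcal W}(L^H_D-L^H_S)$, and let $(x_i')$ be an independent copy of the sample. By Jensen's inequality, and because swapping $x_i$ with $x_i'$ preserves the joint distribution,
$$\mathbb E\Phi\le\mathbb E\max_{\mathcal W}\frac1{m_2}\sum_i\sigma_i\big(\ell(W,x_i')-\ell(W,x_i)\big)\le2\,\mathbb ER\le\frac{2K}{\sqrt{m_2}}.$$
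Since $0\le\ell\le2$, McDiarmid's inequality applies with $c=2$ and completes the proof. ■

The first assertion is Theorem 7 of Raviv et al., and the second implies (3). A union bound combines the two classes.

**Theorem 6** *Under the assumptions of Theorems 3 and 5, with probability at least $1-2\delta$, every $W\in\mathcal W$ satisfies*
$$L^{HB}_D(W)\le L^{HB}_S(W)+\frac{5C^2}{\alpha}\cdot\frac{1+\sqrt{\log(1/\delta)}}{\sqrt{m_1}}+\frac{2K+\sqrt{2\log(1/\delta)}}{\sqrt{m_2}}.$$

## 3. Background Risk of the Latent Classifier

The latent hinge-minimax classifier of Raviv et al. predicts $+1$ on a union $Q=Q_{W^1}\cup\dots\cup Q_{W^J}$. They define its background risk as the sum of the risks of the $J$ components. Theorem 3 applies both to this sum and to the non-convex set $Q$ itself.

**Theorem 7** *On the event of Theorem 3, for all $J$ and all $W^1,\dots,W^J$,*
$$\sum_{s=1}^JL^B_{\mu,\Sigma}(W^s)\le\sum_{s=1}^JL^B_{\hat\mu,\hat\Sigma}(W^s)+J\varepsilon$$
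*and*
$$D_{neg}(Q)\le B_{\mu,\Sigma}(Q)\le\sum_{s=1}^JL^B_{\hat\mu,\hat\Sigma}(W^s)+\varepsilon.$$

**Proof** For the first bound, sum Theorem 3 over the components. For the second, note that $D_{neg}\in\Omega(\mu,\Sigma)$, apply (4) to $Q$, and use the union bound for each $Z\in\Omega(\hat\mu,\hat\Sigma)$. ■

By (6), the first bound implies Theorem 11 of Raviv et al. The second shows that their empirical risk controls the false positive rate with a penalty that does not grow with the number of components.

## 4. Conclusions and Future Work

The background risk generalizes because the empirical moment matrix dominates a $(1-\varepsilon)$ fraction of the true one, and the remainder is $\varepsilon$ times the moment matrix of a distribution. Together with Lemma 4, this recovers the mixed-risk bound of Raviv et al. (2018) in full. For the negative class it also gives a relative-error bound that holds for every decision region.

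Two limitations are shared with the original result. The dimension does not appear in the bound, but it enters implicitly, since $n\alpha\le\operatorname{tr}\Sigma\le C^2$. Also, $\Omega(\mu,\Sigma)$ places no restriction on the support. If the worst case were taken only over distributions on a ball, the Gaussian in Lemma 1 would not be admissible, and a different completion would be needed.
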